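\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\OP}{O_{\mathrm{P}}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\tsig}{\widetilde{\sigma}}

\begin{document}
\begin{center}
\Large\textbf{A short proof of accelerated contraction rates for Bayesian mode and maximum estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yoo and Ghosal showed that a two-stage Bayesian procedure estimates the mode and the maximum of an anisotropic regression function at the rates of fully sequential sampling. We give a short proof of their theorem, including the analysis of the first stage. After a change of variables, the polynomial model of the second stage is the B-spline model of the first stage with no interior knots. One finite-sample bound, applied twice, therefore suffices. The error variance only has to be bounded in probability, and no mixed derivative of the regression function is used. The proof covers both the empirical and the hierarchical posterior, and it gives the single stage rates along the way.
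\end{abstract}

\section{Introduction}
Suppose that a smooth function $f$ on $[0,1]^d$ is observed through
\begin{equation}\label{eq:model}
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with independent $\mathrm N(0,\sigma^2)$ errors of unknown variance. We wish to estimate the point $\mu$ at which $f$ is largest, and the value $M=f(\mu)$.

The attainable accuracy depends on how the $X_i$ are chosen. For an $\alpha$-smooth function with a nondegenerate peak, a design chosen in advance gives the rates $n^{-(\alpha-1)/(2\alpha+d)}$ for $\mu$ and $n^{-\alpha/(2\alpha+d)}$ for $M$; see Akhavan et al.\ \cite{AGT} for results and history. Sequential designs improve these to $n^{-(\alpha-1)/(2\alpha)}$ and $n^{-1/2}$ (Polyak and Tsybakov \cite{PT}, Mokkadem and Pelletier \cite{MP}). The condition on the peak matters, since under smoothness alone sequential sampling does not improve the rate of regret (Paquier et al.\ \cite{PTPK}).

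Belitser et al.\ \cite{BGZ} found that two stages achieve the sequential rates when $\alpha>1+\sqrt{1+d/2}$. They locate the mode roughly, sample again near it, and fit a polynomial by least squares. Yoo and Ghosal \cite{YG} built a Bayesian procedure on this plan and allowed a different smoothness in each direction. Their main result, Theorem 5.2 of \cite{YG}, is our Theorem \ref{th:main}.

The only proof of it that we know is the original one, which treats the two stages separately. For the first stage it imports from \cite{YG16} the supremum norm theory of spline posteriors and their derivatives. For the second it bounds the entries of an inverse moment matrix, derives a convergence rate for the variance estimator, bounds each polynomial coefficient, and then passes to pointwise and uniform errors (Proposition 5.1, Lemmas 8.1--8.3 and Corollary 8.4 of \cite{YG}).

Our main observation is that the second stage needs no theory of its own. When its sampling box is mapped onto the unit cube, its model, prior and design all satisfy the hypotheses of the first stage, with no interior knots. So we prove one bound that is valid for any number of knots (Proposition \ref{prop:key}) and use it twice. Three further points shorten the argument.
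\begin{itemize}
\item The bound holds for all $\sigma$ at once, with a factor $1+\sigma$. Hence $\sigma$ need not be estimated consistently.
\item The error in the gradient is deduced from the error in the function by a one-dimensional argument. Hence we need neither derivative formulas for B-splines nor suprema of Gaussian processes.
\item The modes are compared through function values rather than through $\nabla f(\mu)=0$. Hence there is no preliminary consistency step, and $\mu$ may lie on the boundary of the box.
\end{itemize}

The individual tools are classical. Supremum norm control of spline regression appears in Zhou et al.\ \cite{ZSW}, Huang \cite{Huang} and \cite{YG16}. Our bound on the inverse of a band matrix is a simple case of the method of Demko et al.\ \cite{DMS}, which also underlies Lemma 8.4 of \cite{YG16}. Inverse inequalities are a standard route to derivatives; see, for example, Chen and Christensen \cite{CC}. The comparison of modes comes from perturbation theory (Bonnans and Shapiro \cite[Proposition 4.32]{BS}), and the rescaling of monomials is already used in Lemma 8.1 of \cite{YG}. We prove each of these steps in the form needed. Beyond elementary facts we quote only de Boor's dual basis for B-splines and Markov's inequality for polynomials, both stated in the Appendix.

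Sections \ref{sec:notation} and \ref{sec:prior} set up the model. The key bound and the single stage rates are stated in Section \ref{sec:single}, and the two-stage theorem in Section \ref{sec:two}. After concluding remarks in Section \ref{sec:conclusion}, we give the proofs in Section \ref{sec:proofs}. Two deterministic lemmas on splines are proved in Section \ref{sec:appendix}.

\section{Notations and assumptions}\label{sec:notation}
For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\le$ is the order of quadratic forms. For functions, $\|u\|_Q=\sup_Q|u|$ and $\|u\|_\infty=\|u\|_{[0,1]^d}$. We write $D_k=\partial/\partial x_k$. A box is a product of intervals. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$ that does not depend on $n$, on the number of knots or on the true function; $a\asymp b$ means $a\lesssim b\lesssim a$.

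Fix integers $\alpha_1,\dots,\alpha_d>2$, with minimum $\ua$ and harmonic mean $\alpha^*$, and put
\[
\omega_n=(\log n/n)^{\alpha^*/(2\alpha^*+d)},\qquad
\epsilon_n=\max_k\omega_n^{1-1/\alpha_k}=\omega_n^{1-1/\ua}.
\]
Fix also $\sigma_0,R,\kappa>0$. The true law of the data has expectation $\E_0$ and satisfies the following assumptions.
\begin{enumerate}
\item Model \eqref{eq:model} holds with $f=f_0$ and $\sigma=\sigma_0$.
\item The function $f_0$ is continuous, $\|f_0\|_\infty\le R$, and $\|D_k^{\alpha_k}f_0\|_\infty\le R$ for each $k$.
\item There is a point $\mu_0\in[0,1]^d$ such that $M_0=f_0(\mu_0)$ satisfies $M_0-f_0(x)\ge\kappa\|x-\mu_0\|^2$ for all $x\in[0,1]^d$.
\end{enumerate}
All results are uniform over the functions $f_0$ that satisfy these assumptions.

\begin{remark}
The hypotheses of \cite{YG} imply ours. Their H\"older norm $\|f_0\|_{\alpha,\infty}$ dominates the norms in Assumption 2. They further assume that $\mu_0$ is an interior maximum, that the Hessian is at most $-\lambda_0I$ on a ball around $\mu_0$, and that $f_0\le M_0-\gamma$ outside this ball, where $\lambda_0,\gamma>0$. Taylor's formula inside the ball and $\|x-\mu_0\|^2\le d$ outside it give Assumption 3 with $\kappa=\min(\lambda_0/2,\gamma/d)$.

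As in \cite[Remark 1]{BGZ}, uniformity refers to fixed values of these constants. This is unavoidable: multiplying $f_0$ by a tiny factor keeps $\mu_0$ in place but makes the data indistinguishable from noise.
\end{remark}

In direction $k$, fix an order $q_k\ge\alpha_k$, take $N_k\ge0$ distinct knots in $(0,1)$, and put $J_k=q_k+N_k$. The endpoints are knots of multiplicity $q_k$, as usual. We assume quasi-uniformity:
\begin{equation}\label{eq:knots}
\text{each of the $N_k+1$ knot intervals has length}\asymp 1/J_k .
\end{equation}
Let $B_{k,1},\dots,B_{k,J_k}$ be the B-splines of order $q_k$. If $N_k=0$, they are the Bernstein basis of the polynomials of degree less than $q_k$.

Put $B_j(x)=\prod_kB_{k,j_k}(x_k)$, and let $b(x)$ be the vector of these $J=\prod_kJ_k$ functions. They are nonnegative and sum to one, so $\|b^T\theta\|_\infty\le\|\theta\|_\infty$. A \emph{cell} is a product of closed knot intervals. A spline $b^T\theta$ is continuously differentiable, and on each cell it is a polynomial of degree less than $q_k$ in $x_k$. The support $S_j$ of $B_j$ is a box made of at most $\prod_kq_k$ cells, and each cell lies in $\prod_kq_k$ supports.

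Finally, $G_n$ is the empirical distribution function of the design points, and $G$ is a fixed distribution function with a positive continuous density on $[0,1]^d$. We treat the design as fixed; random designs are covered by conditioning.

\section{B-spline prior and its posterior}\label{sec:prior}
Let $f=b^T\theta$ with $\theta\mid\sigma\sim\mathrm N(\eta,\sigma^2\Omega)$. As in \cite{YG}, we require
\begin{equation}\label{eq:prior}
\|\eta\|_\infty\lesssim1,\qquad c_1I\le\Omega\le c_2I,\qquad
(\Omega^{-1})_{ij}=0\ \text{ if }\ \|i-j\|_\infty>w,
\end{equation}
for constants $c_1,c_2,w>0$. We may take $w\ge\max_kq_k$. Let $B$ be the matrix with rows $b(X_i)^T$, and let $A=B^TB+\Omega^{-1}$. By conjugacy, a posterior draw given $\sigma$ is
\begin{equation}\label{eq:draw}
f=b^T\theta,\qquad \theta=A^{-1}(B^TY+\Omega^{-1}\eta)+\sigma A^{-1/2}\zeta,
\end{equation}
where $\zeta\sim\mathrm N(0,I)$ is independent of the data and of $\sigma$. Setting $\sigma=0$ gives the posterior mean $\widetilde f$.

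The marginal likelihood of $\sigma$ is proportional to $\sigma^{-n}\exp\{-n\tsig^2/(2\sigma^2)\}$, where
\begin{equation}\label{eq:sigma}
\tsig^2=n^{-1}(Y-B\eta)^T(I+B\Omega B^T)^{-1}(Y-B\eta).
\end{equation}
The empirical posterior sets $\sigma=\tsig$. The hierarchical posterior draws $\sigma$ from the law proportional to
\begin{equation}\label{eq:hier}
\sigma^{-n}\exp\{-n\tsig^2/(2\sigma^2)\}\,\pi(d\sigma),
\end{equation}
where $\pi$ is a fixed probability measure with a positive density on $(0,\infty)$. Either posterior is denoted by $\Pi(\cdot\mid Y)$.

Let $\Prob$, with expectation $\E$, be the joint law of the data and $(\sigma,\zeta)$. Thus $\Prob(\cdot)=\E_0\Pi(\cdot\mid Y)$. We write $Z_n=\OP(a_n)$ if
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{f_0}\Prob(|Z_n|>Ka_n)=0 .
\]
This implies that $\sup_{f_0}\E_0\Pi(|Z_n|>m_na_n\mid Y)\to0$ for every $m_n\to\infty$, which is posterior contraction at rate $a_n$. The next lemma is all that we need about $\sigma$.

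\begin{lemma}\label{lem:sigma}
{\rm(a)} The statistic \eqref{eq:sigma} satisfies $\E_0\tsig^2\le\sigma_0^2+(R+\|\eta\|_\infty)^2$.

{\rm(b)} Let $\tsig\ge0$ be any statistic with $\E_0\tsig^2\lesssim1$. If $\sigma=\tsig$, or if $\sigma$ is drawn from \eqref{eq:hier}, then $\sigma=\OP(1)$.
\end{lemma}

\section{Results for the single stage setting}\label{sec:single}
The following bound does not require the number of knots to grow. Put
\[
\Delta=\sum_{k=1}^dJ_k^{-\alpha_k}\|D_k^{\alpha_k}f_0\|_\infty .
\]

\begin{proposition}\label{prop:key}
Under Assumptions 1 and 2, there are constants $c_0,C>0$ with the following property. If
\begin{equation}\label{eq:design}
J\le n\qquad\text{and}\qquad\|G_n-G\|_\infty\le c_0/J,
\end{equation}
then there is a random variable $\Gamma$ with $\E\Gamma\le C\{(J\log J/n)^{1/2}+\Delta\}$ such that the function $f$ in \eqref{eq:draw} satisfies
\[
\|f-f_0\|_\infty\le(1+\sigma)\Gamma,\qquad
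\|D_k(f-f_0)\|_\infty\le(1+\sigma)J_k\Gamma
\]
simultaneously for all $\sigma\ge0$ and all $k$. The constants depend only on $d$, the $q_k$, $\sigma_0$, $R$, $G$ and the constants in \eqref{eq:knots} and \eqref{eq:prior}.
\end{proposition}

A deterministic lemma transfers such bounds to the mode and the maximum.

\begin{lemma}\label{lem:mode}
Let Assumptions 2 and 3 hold, and let $Q\subset[0,1]^d$ be a closed box containing $\mu_0$. If $f\in C^1(Q)$ attains its maximum $M$ over $Q$ at $\mu$, then
\[
|M-M_0|\le\|f-f_0\|_Q,\qquad
\|\mu-\mu_0\|\le\frac{\sqrt d}{\kappa}\max_k\|D_k(f-f_0)\|_Q .
\]
\end{lemma}

The lemma applies to every maximizer, so ties may be broken by any measurable rule. We obtain the rates of Theorem 4.1 of \cite{YG}.

\begin{theorem}\label{th:single}
Let Assumptions 1--3 hold, and suppose that
\begin{equation}\label{eq:first}
J_k\asymp\omega_n^{-1/\alpha_k}\quad(k=1,\dots,d),\qquad\|G_n-G\|_\infty=o(1/J).
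\end{equation}
Then the mode and the maximum of a posterior draw satisfy $\|\mu-\mu_0\|=\OP(\epsilon_n)$ and $|M-M_0|=\OP(\omega_n)$. The mode $\tmu$ of $\widetilde f$ satisfies $\|\tmu-\mu_0\|=\OP(\epsilon_n)$.
\end{theorem}

\section{Two-stage estimation and accelerated rates}\label{sec:two}
We recall the procedure of \cite{YG}. Split the budget as $n=n_1+n_2$, with $n_1/n\to p\in(0,1)$. The first $n_1$ observations are treated as in Theorem \ref{th:single}, with $n_1$ in place of $n$. They yield $\tmu$ and the statistic \eqref{eq:sigma}, now called $\tsig_1^2$. For radii $\delta_k=\delta_{n,k}\in(0,1]$, let
\[
Q=\{x\in[0,1]^d:\ |x_k-\tmu_k|\le\delta_k,\ k=1,\dots,d\}.
\]
In \cite{YG} the box is tacitly contained in the cube, which forces $\delta_k\le1/2$. Intersecting it with the cube changes nothing in that case and makes the procedure always well defined.

Draw $n_2$ independent uniform points from $Q$ and observe the responses $Y^{(2)}$ there, with fresh errors. In multi-index notation, the second stage model and prior are
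\[
f(x)=\sum_{0\le i_k<\alpha_k}\vartheta_i\,(x-\tmu)^i,\qquad
\vartheta\mid\sigma\sim\mathrm N(\xi,\sigma^2V),\qquad V=\mathrm{diag}(\delta^{-2i}),
\]
where $\delta^i=\prod_k\delta_k^{i_k}$ and $\xi$ is a fixed vector. Given $\sigma$, this prior is updated with the second sample. If $Z$ is the design matrix of this linear model, put
\[
\tsig_2^2=n_2^{-1}(Y^{(2)}-Z\xi)^T(I+ZVZ^T)^{-1}(Y^{(2)}-Z\xi),\qquad
\tsig_*^2=(n_1\tsig_1^2+n_2\tsig_2^2)/n .
\]
The empirical posterior sets $\sigma=\tsig_*$, and the hierarchical one draws $\sigma$ from \eqref{eq:hier} with $\tsig=\tsig_*$. For the inverse gamma prior $\sigma^2\sim\mathrm{IG}(\beta_1/2,\beta_2/2)$, the latter is the law $\sigma^2\sim\mathrm{IG}[(\beta_1+n)/2,(\beta_2+n\tsig_*^2)/2]$ used in \cite{YG}. Let $\mu$ maximize the second stage draw $f$ over $Q$, and let $M=f(\mu)$. From now on, conditioning on $Y$ means conditioning on the data of both stages.

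\begin{theorem}[Yoo and Ghosal {\cite[Theorem 5.2]{YG}}]\label{th:main}
Suppose that $\min_k\delta_k=\rho_n\epsilon_n$ with $\rho_n\to\infty$, and put $r_n=n^{-1/2}+\sum_k\delta_k^{\alpha_k}$. For either posterior and every $m_n\to\infty$,
\begin{align*}
\E_0\Pi\Big(\|\mu-\mu_0\|>m_nr_n\max_k\delta_k^{-1}\ \Big|\ Y\Big)&\to0,\\
\E_0\Pi\big(|M-M_0|>m_nr_n\ \big|\ Y\big)&\to0,
\end{align*}
uniformly over $f_0$ satisfying Assumptions 1--3. If $\ua>1+\sqrt{1+d/2}$, then the choice $\delta_k=n^{-1/(2\alpha_k)}$ is allowed, and it gives the rates $n^{-(\ua-1)/(2\ua)}$ for $\mu$ and $n^{-1/2}$ for $M$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
Both stages are governed by the quantity $(J\log J/n)^{1/2}+\Delta$. The first stage makes the bias $\Delta$ small by increasing $J$, which costs a logarithm and a power of $n$ that depends on $d$. The second makes $\Delta$ small by shrinking the domain while $J$ stays fixed, so it pays neither cost. This accounts for the acceleration.

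We have dealt only with upper bounds on contraction rates for $\mu$ and $M$. The results of \cite{YG} on coverage of credible sets, on posterior lower bounds and on estimating $\sigma^2$ are neither used nor reproved here.

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of Lemma \ref{lem:sigma}]
(a) Since $(I+B\Omega B^T)^{-1}\le I$, we have $n\tsig^2\le\|Y-B\eta\|^2$. Each coordinate of $Y-B\eta$ has variance $\sigma_0^2$, and its mean is at most $R+\|\eta\|_\infty$ in absolute value.

(b) By Chebyshev's inequality, $\Prob(\tsig>K)\lesssim K^{-2}$. This settles the case $\sigma=\tsig$. If $\tsig\le K$, the likelihood in \eqref{eq:hier} is at most $(4K)^{-n}$ for $\sigma>4K$, and at least $(2K)^{-n}e^{-n/2}$ for $\sigma\in[K,2K]$. In the hierarchical case, therefore,
\[
\Prob(\sigma>4K)\le\Prob(\tsig>K)+\frac{(\sqrt e/2)^n}{\pi([K,2K])} .
\]
The last term tends to zero for each fixed $K$, because $\sqrt e<2$.
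\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Take $\theta^*$ from Lemma \ref{lem:approx}(a). Then $Y=B\theta^*+v+\varepsilon$ with $\|v\|_\infty\lesssim\Delta$, and \eqref{eq:draw} becomes
\[
\theta-\theta^*=A^{-1}\{B^Tv+\Omega^{-1}(\eta-\theta^*)\}+A^{-1}B^T\varepsilon+\sigma A^{-1/2}\zeta .
\]
By \eqref{eq:prior}, each row of $\Omega^{-1}$ has a bounded number of nonzero entries, each at most $1/c_1$ in absolute value. So $\|\Omega^{-1}(\eta-\theta^*)\|_\infty\lesssim1$, and by Lemma \ref{lem:gram} the first term on the right has maximum norm $\lesssim\Delta+J/n$. Put
\[
\Gamma=C'\big(\Delta+J/n+\|A^{-1}B^T\varepsilon\|_\infty+\|A^{-1/2}\zeta\|_\infty\big).
\]
For a large enough constant $C'$, the bound on $f-f_0$ follows from
\[
\|f-f_0\|_\infty\le\|\theta-\theta^*\|_\infty+\|b^T\theta^*-f_0\|_\infty,
\]
and the bound on $D_k(f-f_0)$ then follows from Lemma \ref{lem:approx}(b).

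The two random vectors in $\Gamma$ are centered Gaussian, with covariance matrices $\sigma_0^2A^{-1}B^TBA^{-1}\le\sigma_0^2A^{-1}$ and $A^{-1}$. By Lemma \ref{lem:gram}, all their coordinates have variance $\lesssim J/n$. For $J$ centered normal variables with variances at most $\tau^2$, the largest absolute value has mean at most $\tau\sqrt{2\log(2J)}$. Since $3\le J\le n$, this gives $\E\Gamma\lesssim\Delta+(J\log J/n)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mode}]
Put $u=f-f_0$. Since $\mu$ maximizes $f$ and $\mu_0$ maximizes $f_0$ over $Q$, we have $u(\mu_0)\le M-M_0\le u(\mu)$. This is the first inequality. By Assumption 3 and $f(\mu)\ge f(\mu_0)$,
\[
\kappa\|\mu-\mu_0\|^2\le f_0(\mu_0)-f_0(\mu)\le u(\mu)-u(\mu_0)\le\sum_k\|D_ku\|_Q\,|\mu_k-\mu_{0,k}|,
\]
where the last step changes one coordinate at a time. The Cauchy--Schwarz inequality gives the second inequality.
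\end{proof}

\begin{proof}[Proof of Theorem \ref{th:single}]
We have $J\asymp\omega_n^{-d/\alpha^*}$ and $\log n/n=\omega_n^{2+d/\alpha^*}$. Hence \eqref{eq:design} holds for large $n$, $J\log J/n\lesssim\omega_n^2$, and $\Delta\lesssim\omega_n$. Proposition \ref{prop:key} and Lemma \ref{lem:sigma} give $(1+\sigma)\Gamma=\OP(\omega_n)$. Since $\omega_n\max_kJ_k\asymp\epsilon_n$, Lemma \ref{lem:mode} with $Q=[0,1]^d$ gives the rates for $\mu$ and $M$. Taking $\sigma=0$ gives the rate for $\tmu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Condition on the first stage. The $k$th side of $Q$ contains $\tmu_k$ and has length between $\delta_k$ and $2\delta_k$. Hence $Q=\Lambda([0,1]^d)$, where
\[
\Lambda(u)_k=\tmu_k+\delta_k(a_k+\ell_ku_k),\qquad a_k\in[-1,0],\quad\ell_k\in[1,2].
\]
We check that, in the variable $u$, the second stage is an instance of Proposition \ref{prop:key} with sample size $n_2$, $N_k=0$ and $q_k=J_k=\alpha_k$. In particular $J$ is now a constant.

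\emph{Prior.} We have $f(\Lambda(u))=\sum_i\delta^i\vartheta_i\prod_k(a_k+\ell_ku_k)^{i_k}$, and under the prior the coefficients $\delta^i\vartheta_i$ are independent $\mathrm N(\delta^i\xi_i,\sigma^2)$ given $\sigma$. The products in this sum form a basis of the span of the Bernstein polynomials $b(u)$. The matrix $T$ that converts coefficients to the Bernstein basis is invertible and is a continuous function of $(a,\ell)$, which ranges over a compact set. So $T$ and $T^{-1}$ are bounded by constants. Thus $f\circ\Lambda=b^T\theta$, where $\theta\mid\sigma\sim\mathrm N(\eta,\sigma^2\Omega)$ with $\eta=T(\delta^i\xi_i)_i$ and $\Omega=TT^T$. Condition \eqref{eq:prior} holds with nonrandom constants and $w=\max_k\alpha_k$. Also $B\eta=Z\xi$ and $B\Omega B^T=ZVZ^T$, so $\tsig_2^2$ is the statistic \eqref{eq:sigma} of this model.

\emph{Design.} The transformed design points are independent and uniform on $[0,1]^d$, whatever the first stage data. By the Glivenko--Cantelli theorem, the event $\mathcal E_n$ that they satisfy \eqref{eq:design}, with $G$ uniform, has probability tending to one. This probability does not depend on $f_0$.

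\emph{True function.} The function $f_0\circ\Lambda$ satisfies Assumption 2, and $\|D_k^{\alpha_k}(f_0\circ\Lambda)\|_\infty\le R(2\delta_k)^{\alpha_k}$. So $\Delta\lesssim\sum_k\delta_k^{\alpha_k}$.

Apply Proposition \ref{prop:key} on $\mathcal E_n$, conditionally on the first stage and on the second design. It gives $\Gamma$ with $\E(\Gamma;\mathcal E_n)\lesssim r_n$ such that, on $\mathcal E_n$ and in the original variable,
\[
\|f-f_0\|_Q\le(1+\sigma)\Gamma,\qquad
\|D_k(f-f_0)\|_Q\le\alpha_k\delta_k^{-1}(1+\sigma)\Gamma .
\]
Lemma \ref{lem:sigma}(a), applied to each stage, gives $\E_0\tsig_*^2\lesssim1$. By Lemma \ref{lem:sigma}(b), $\sigma=\OP(1)$, and so the two norms above are $\OP(r_n)$ and $\OP(r_n/\delta_k)$. By Theorem \ref{th:single} and $\rho_n\to\infty$, we have $\mu_0\in Q$ with probability tending to one, uniformly in $f_0$. Lemma \ref{lem:mode} now yields
\[
|M-M_0|=\OP(r_n),\qquad\|\mu-\mu_0\|=\OP\big(r_n\max_k\delta_k^{-1}\big).
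\]

Finally, let $\delta_k=n^{-1/(2\alpha_k)}$. Then $r_n=(d+1)n^{-1/2}$ and $\min_k\delta_k=n^{-1/(2\ua)}$, which gives the stated rates provided that $\rho_n\to\infty$. This holds if $1/(2\ua)<\alpha^*(1-1/\ua)/(2\alpha^*+d)$, that is, if $2\alpha^*(\ua-2)>d$. Since $\alpha^*\ge\ua>2$, it suffices that $2\ua(\ua-2)>d$, which is the condition $\ua>1+\sqrt{1+d/2}$.
\end{proof}

\section{Appendix}\label{sec:appendix}
We use two textbook facts.

\emph{Markov's inequality.} A polynomial $g$ of degree less than $q$ on an interval $L$ satisfies $\|g'\|_L\le2q^2|L|^{-1}\|g\|_L$. The value of the constant does not matter here, so equivalence of norms in finite dimension and scaling would suffice.

\emph{The dual basis} (de Boor \cite{dB76}; Schumaker \cite[Theorem 4.41]{Sch}). There are functions $\psi_{k,j}$, vanishing outside the support of $B_{k,j}$, such that $\int\psi_{k,j}B_{k,i}=\mathbf 1\{i=j\}$ and $\int|\psi_{k,j}|$ is bounded by a constant depending only on $q_k$. By Fubini's theorem, the products $\psi_j(x)=\prod_k\psi_{k,j_k}(x_k)$ have the same properties relative to the $B_j$. In particular, $\theta_j=\int\psi_j\,b^T\theta$, and so
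\begin{equation}\label{eq:stable}
|\theta_j|\lesssim\|b^T\theta\|_{S_j}.
\end{equation}

Part (a) of the next lemma is the usual quasi-interpolation bound; see \cite[Chapter 12]{Sch}.

\begin{lemma}\label{lem:approx}
Let Assumption 2 hold.

{\rm(a)} There is a vector $\theta^*$ with $\|\theta^*\|_\infty\lesssim1$ and $\|b^T\theta^*-f_0\|_\infty\lesssim\Delta$.

{\rm(b)} Every spline $s=b^T\theta$ satisfies $\|D_k(s-f_0)\|_\infty\lesssim J_k(\|s-f_0\|_\infty+\Delta)$.
\end{lemma}

\begin{proof}
Fix $x$ and $k$, and restrict all functions to the line through $x$ in direction $k$. Let $g$ be the Taylor polynomial of $f_0$ at $x$ along this line, of degree $\alpha_k-1<q_k$. Then
\begin{equation}\label{eq:taylor}
|f_0-g|\lesssim\Delta\quad\text{at points of the line within distance $O(1/J_k)$ of $x$.}
\end{equation}

(a) Let the operator $P_ku=\sum_j(\int\psi_{k,j}u)B_{k,j}$ act on the $k$th variable. It fixes univariate splines, and hence $g$. Moreover $|P_ku(x)|$ is at most a constant times the supremum of $|u|$ over the points of the line within distance $O(1/J_k)$ of $x$. By \eqref{eq:taylor},
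\[
|P_kf_0(x)-f_0(x)|=|P_k(f_0-g)(x)|\lesssim\Delta .
\]
Put $\theta^*_j=\int\psi_jf_0$. Then $\|\theta^*\|_\infty\lesssim R$ and
\[
b^T\theta^*-f_0=P_1\cdots P_df_0-f_0=\sum_{k=1}^dP_1\cdots P_{k-1}(P_kf_0-f_0).
\]
The $P_k$ are uniformly bounded in the supremum norm, so each term is $O(\Delta)$.

(b) Let $L$ be the intersection of the line with a cell containing $x$. On $L$, the function $s-g$ is a polynomial of degree less than $q_k$. Since $g'(x_k)=D_kf_0(x)$, Markov's inequality and \eqref{eq:taylor} give
\[
|D_k(s-f_0)(x)|=|(s-g)'(x_k)|\lesssim J_k\|s-g\|_L\lesssim J_k(\|s-f_0\|_\infty+\Delta).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gram}
If \eqref{eq:design} holds with a small enough constant $c_0$, then $\|B^T\|_\infty\lesssim n/J$, all eigenvalues of $A$ are $\asymp n/J$, and $\|A^{-1}\|_\infty\lesssim J/n$.
\end{lemma}

\begin{proof}
By inclusion--exclusion, the masses that $G_n$ and $G$ give to any box differ by at most $2^dc_0/J$. So each $S_j$ contains $\lesssim n/J$ design points, and $\|B^T\|_\infty\lesssim n/J$. Since $\|B\|_\infty=1$ and $J\le n$, the largest eigenvalue of $A$ is at most $\|B^TB\|_\infty+1/c_1\lesssim n/J$.

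For the smallest eigenvalue, let $s=b^T\theta$, and let $|s|$ attain its maximum over a cell $F$ at $x$. Markov's inequality gives $\|D_ks\|_F\lesssim J_k\|s\|_F$. So, for a small constant $c>0$, we have $|s(y)|\ge\|s\|_F/2$ at all interior points $y$ of $F$ with $|y_k-x_k|<c/J_k$ for every $k$. These points form a box of volume $\gtrsim1/J$, which contains $\gtrsim n/J$ design points if $c_0$ is small. Summing over the cells,
\[
\theta^TA\theta\ge\sum_{i=1}^ns(X_i)^2\gtrsim\frac nJ\sum_F\|s\|_F^2
\gtrsim\frac nJ\sum_j\|s\|_{S_j}^2\gtrsim\frac nJ\|\theta\|^2 .
\]
The last two steps use that each cell lies in a bounded number of supports, and \eqref{eq:stable}.

Let $\lambda$ be the largest eigenvalue of $A$, and put $H=I-A/\lambda$. By the eigenvalue bounds, $0\le H\le\varrho I$ for a constant $\varrho<1$. The $(i,j)$ entry of $H$ vanishes when $\|i-j\|_\infty>w$, because this holds for both $B^TB$ and $\Omega^{-1}$. Hence each row of $H^l$ has at most $(2lw+1)^d$ nonzero entries, and its Euclidean norm is at most $\varrho^l$. By the Neumann series and the Cauchy--Schwarz inequality,
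\[
\|A^{-1}\|_\infty\le\frac1\lambda\sum_{l\ge0}\|H^l\|_\infty
\le\frac1\lambda\sum_{l\ge0}(2lw+1)^{d/2}\varrho^l\lesssim\frac Jn.\qedhere
\]
\end{proof}

\end{document}
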